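# A Factorial Limit for Max-Det Completion on Chordal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the closed-form solution of the Graphical Lasso (GL) that Fattahi, Zhang and Sojoudi obtained for chordal structures. That solution is the inverse of the maximum determinant completion $\bar M$ of the thresholded correlation matrix $M$. Its analysis compares $\bar M$ with $M$ through a bound that grows with the dimension $d$ and requires entries of order $1/(w\sqrt d)$, where $w$ is the treewidth. We determine how far this comparison can be improved. Neither the dimension nor the size of the entries needs to appear: every positive-definite $M$ with chordal support satisfies $M\preceq(10(w+1))^{w+1}\bar M$. On the other hand, no constant smaller than $(w+1)!$ is possible. Factorial growth also occurs in GL instances that the closed form solves exactly and that have $\|M^{-1}\|\le2$. Finally, we find the exact worst-case size of a completed entry when the entries of $M$ are small, and show that it is $1-e^{-\Theta(w)}$ when they are unrestricted.

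## I. Introduction

The Graphical Lasso (GL) [1] is a standard estimator of sparse inverse covariance matrices, and its cost in high dimensions has motivated comparisons with simple thresholding. The two methods always give the same connected components [2]. Under further conditions they give the same graph [3], [4], and the GL then has a closed-form solution if this graph is acyclic [4]. Fattahi, Zhang and Sojoudi [5] extend the closed form to chordal graphs by reducing the GL to a maximum determinant (max-det) matrix completion. The reduction is carried over to general graphs in [6].

These results depend on how much a sparse matrix changes when its zeros are replaced by their max-det values. If the off-diagonal entries have magnitude at most $\alpha$, then [4] bounds the new entries by $\alpha^2$ on forests, and by a graph-dependent multiple of $\alpha^2$ in general. For chordal graphs, [5] gives the explicit bound (2) below.

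Spectral comparisons are understood for banded Toeplitz data, where they amount to Steklov's problem on orthogonal polynomials. For a spectral density bounded from below, the worst-case norm of the inverse completion is linear in the bandwidth [7]. We know of no earlier dimension-free spectral comparison for general chordal patterns. Their behavior turns out to be very different.

### A. Problem Formulation

Given a $d\times d$ sample correlation matrix $\Sigma$ and $\lambda>0$, let $S^{\rm opt}$ be the solution of the GL,

$$\underset{S\succ0}{\text{minimize}}\ -\log\det S+\operatorname{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|.\tag{1}$$

The *thresholded matrix* $M$ has unit diagonal and off-diagonal entries $\operatorname{sign}(\Sigma_{ij})(|\Sigma_{ij}|-\lambda)_+$. Let $\bar M$ be its max-det completion. Suppose that $M\succ0$, that its support is chordal with treewidth $w\le\frac23(d-1)$, and that

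$$\|M\|_{\max}\le\alpha<\frac1{w\sqrt{d-w-1}+w-1}.$$

Theorem 2 of [5] then gives

$$\|\bar M-M\|_{\max}\le\frac{w\sqrt{d-w-1}\;\alpha^2}{1-(w-1)\alpha}.\tag{2}$$

Without a restriction on $\alpha$, the identity $\operatorname{trace}(\bar M^{-1}M)=d$ gives only $M\preceq d\,\bar M$.

We ask for the best comparison between $M$ and $\bar M$ that holds in all dimensions, and obtain three answers.

- The factor $d$ in $M\preceq d\,\bar M$ can be replaced by a function of $w$ alone. The best such function is $(w+1)!\,e^{O(w)}$. This is the main result.
- The factor $\sqrt{d-w-1}$ can be deleted from (2), and the resulting bound is attained. For unrestricted $\alpha$, the best bound is $1-e^{-\Theta(w)}$.
- If the spectrum of $M$ lies in $[\frac12,\Lambda]$, with $3\le\Lambda\le w$, the worst-case norm of $\bar M^{-1}$ is $(\Theta(\Lambda))^w$. Exact solutions of (1) reach this order.

Theorems 2 and 4 are sharp up to factors $e^{O(w)}$. We do not determine their exact constants.

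**Notations:** The Euclidean and spectral norms are written $\|\cdot\|$, and $\|M\|_{\max}=\max_{i\ne j}|M_{ij}|$. The graph $\operatorname{supp}(M)$ joins $i\ne j$ when $M_{ij}\ne0$. We write $M_{AB}$ for a submatrix, $\mathbf 1_A$ for an indicator vector, and $P_W$ for the orthogonal projection onto a subspace $W$. Given vectors $v_i$, we put $V(A)=\operatorname{span}\{v_i:i\in A\}$. Throughout, $w\ge1$.

## II. Preliminaries

This section collects standard facts, which can be found in [8]–[11].

### A. Chordal graphs

A chordal graph $\mathcal G$ has a *perfect elimination ordering*. This is a numbering of the vertices in which each set $I_j$ of later neighbors of $j$ is a clique. Put $J_j=I_j\cup\{j\}$. The treewidth of $\mathcal G$ is $\max_j|J_j|-1$.

If $M\succ0$ and $\operatorname{supp}(M)\subseteq\mathcal G$, then the Cholesky factorization $M=UU^\top$ has no fill, so column $l$ of $U$ is supported on $J_l$.

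A chordal graph has a clique tree, and its minimal vertex separators are cliques. *Interval graphs*, the intersection graphs of intervals on a line, are chordal.

### B. Geometry of the recursive solution

Suppose that $M_{CC}\succ0$ for every clique $C$ of a chordal graph $\mathcal G$. Among the positive-definite matrices that agree with $M$ on the diagonal and on $\mathcal G$, there is a unique one, $\bar M$, of largest determinant. Unless another graph is specified, we take $\mathcal G=\operatorname{supp}(M)$.

The inverse of $\bar M$ vanishes on non-edges, so a Gaussian vector with covariance $\bar M$ has the Markov property on $\mathcal G$. In particular,

$$\bar M_{ij}=\bar M_{iA}\bar M_{AA}^{-1}\bar M_{Aj}\quad\text{if $A$ separates $i$ from $j$.}\tag{3}$$

The recursion of [11], which is used in [5], can be written as

$$\bar M^{-1}=LL^\top,\qquad L_{ij}=\frac{(M_{J_jJ_j}^{-1})_{ij}}{\sqrt{(M_{J_jJ_j}^{-1})_{jj}}}\ \ \text{for } i\in J_j,\tag{4}$$

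with $L_{ij}=0$ for $i\notin J_j$.

Now let $M$ be the Gram matrix of vectors $v_1,\dots,v_d$. The inclusion $\operatorname{supp}(M)\subseteq\mathcal G$ says that non-adjacent vectors are orthogonal, as in the orthogonal representations of Lovász [12]. The *innovation* $e_j=\sum_iL_{ij}v_i$ is the unit vector along the component of $v_j$ orthogonal to $V(I_j)$. By (4), the matrices $\sum_je_je_j^\top$ and $\bar M^{-1}M$ have the same nonzero eigenvalues. Hence

$$M\preceq K\bar M\iff\Big\|\sum_je_je_j^\top\Big\|\le K.\tag{5}$$

**Remark 1.** By (4), $\bar M$ depends continuously on $M$ while the clique blocks stay positive definite. Completion also commutes with diagonal scaling. An example may therefore be given as a singular Gram matrix with support contained in $\mathcal G$, provided that the vectors of each clique are independent. We then add a small multiple of $I$, put much smaller nonzero values on the edges that carry zeros, and rescale to unit diagonal.

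## III. Main Results

We begin with two notions from [4], in the form used in [5].

**Definition 1.** A matrix $M\succ0$ is **sign-consistent** if $M_{ij}(\bar M^{-1})_{ij}<0$ on every edge of $\operatorname{supp}(M)$. The number $\beta(\mathcal G,\alpha)$ is the supremum of $\|\bar M-M\|_{\max}$ over all $M\succ0$ with unit diagonal, support $\mathcal G$ and $\|M\|_{\max}\le\alpha$.

The following known theorem connects these notions to the GL.

**Theorem 1** ([4], [6])**.** *Let $M$ be the thresholded matrix and $\mathcal G=\operatorname{supp}(M)$. Then $S^{\rm opt}=\bar M^{-1}$ and $\operatorname{supp}(S^{\rm opt})=\mathcal G$ under the following conditions:*

- **Condition 1-i:** *$M\succ0$.*
- **Condition 1-ii:** *$M$ is sign-consistent.*
- **Condition 1-iii:** *$\beta(\mathcal G,\|M\|_{\max})\le\lambda-|\Sigma_{ij}|$ for all non-adjacent $i\ne j$.*

**Definition 2.** Let $\kappa(w)$ be the smallest $K\le\infty$ such that $M\preceq K\bar M$ for every $M\succ0$, of any size, whose support is chordal with treewidth at most $w$. Let $\beta_w(\alpha)$ be the supremum of $\beta(\mathcal G,\alpha)$ over all chordal $\mathcal G$ with treewidth at most $w$.

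### A. Factorial Bounds in Chordal Graphs

Our first theorem shows that Condition 1-i alone keeps the completion from being much more singular than $M$, whatever the dimension and the vertex degrees.

**Theorem 2.** *For every $w\ge1$,*

$$(w+1)!\ \le\ \kappa(w)\ \le\ \big(10(w+1)\big)^{w+1}\ \le\ 28^{w+1}(w+1)!.$$

*Moreover, if $M\succ0$ and $\operatorname{supp}(M)$ is an interval graph with treewidth at most $w$, then $M\preceq4\cdot19^w\,\bar M$.*

*Proof.* The upper bounds are proved in the Appendix. The lower bound is the next example. ∎

**Example 1.** Put $k=w+1$. Take a rooted tree in which every node at depth $s<k$ has $k-s$ children, so that there are $k!$ leaves. The vertices of $\mathcal G$ are the non-root nodes. Two vertices are adjacent if they are siblings or if one is an ancestor of the other.

Listing the vertices by decreasing depth gives a perfect elimination ordering. A full set of siblings and their non-root ancestors form a clique of size $k$, and the treewidth is $w$.

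Assign orthonormal vectors $f_p$ to the non-leaf nodes, and put $f_p=0$ for the leaves. Fix $0<\varepsilon<1$, and for a vertex $j$ with parent $p$ set

$$v_j=f_j-\varepsilon f_p.$$

Non-adjacent vectors are orthogonal, and the vectors of all non-leaf vertices are independent.

Let $j$ be a leaf with ancestors $p_0,\dots,p_{k-1}$, where $p_0$ is the root. It has no siblings, so $I_j=\{p_1,\dots,p_{k-1}\}$. The $k$ vectors of $J_j$ span the same space as $f_{p_0},\dots,f_{p_{k-1}}$, so they are also independent. In this space, $\sum_s\varepsilon^sf_{p_s}$ is orthogonal to $V(I_j)$ and is therefore parallel to $e_j$. Consequently,

$$\langle e_j,f_{p_0}\rangle^2\ge1-\varepsilon^2\qquad\text{for each of the $k!$ leaves.}$$

By (5) and Remark 1, $\kappa(w)\ge(1-\varepsilon^2)\,k!$. Now let $\varepsilon\to0$.

**Remark 2.** There is no reverse comparison $\bar M\preceq KM$. On a path with three vertices, let both off-diagonal entries increase to $1/\sqrt2$. Then $M$ tends to a singular matrix, while $\bar M$ does not.

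### B. Sharp Bounds for $\beta(\mathcal G,\alpha)$

We next turn to the entrywise bound (2).

**Theorem 3.** *The following statements hold for every $w\ge1$.*

1. *If $(w-1)\alpha<1$, then*
$$\beta_w(\alpha)\le\frac{w\alpha^2}{1-(w-1)\alpha}.\tag{6}$$
*Equality holds whenever the right-hand side is less than $\frac12$, and in particular for $0<\alpha\le1/(w+1)$.*
2. *With no restriction on the entries,*
$$\tfrac14\,19^{-w}\le1-\beta_w(1)\le2^{1-w/2}.$$

*Proof.* See the Appendix. ∎

Part 1 contains the bound $\alpha^2$ of [4] as the case $w=1$. It also enlarges the regime of [5, Corollary 1]. Suppose that $w=O(1)$, that the smallest margin in Condition 1-iii is of order $d^{-\epsilon}$, and that $\|M\|_{\max}=O(d^{-(\epsilon-\delta)})$. That corollary requires $\epsilon>1/2$ and $\delta<\epsilon/2-1/4$. By (6), Condition 1-iii holds for large $d$ as soon as $\epsilon>0$ and $\delta<\epsilon/2$.

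The examples behind Part 2 are interval graphs. They show that the exponential dependence in the last statement of Theorem 2 is also necessary.

### C. Limits for the Graphical Lasso

Theorems 1 and 2 bound the GL solution by the inverse of the thresholded matrix, which is the basis of the elementary estimator of [13].

**Corollary 1.** *If Conditions 1-i to 1-iii hold and $\operatorname{supp}(M)$ is chordal with treewidth $w$, then*

$$S^{\rm opt}\preceq\big(10(w+1)\big)^{w+1}M^{-1}.$$

The matrices of Example 1 are nearly singular and were not built from a GL instance. The last theorem shows that factorial growth depends on neither feature.

**Theorem 4.** *The following statements hold.*

1. *If $M$ has unit diagonal, chordal support with treewidth $w$, and $\frac12I\preceq M\preceq\Lambda I$, then*
$$\|\bar M^{-1}\|\le32(w+1)(2700\Lambda)^w.$$
2. *Let $3\le\Lambda\le w$ be integers and let $\lambda=1/(20w)$. There is a positive-definite correlation matrix $\Sigma$ whose thresholded matrix $M$ satisfies the assumptions of Part 1, is sign-consistent, and gives $S^{\rm opt}=\bar M^{-1}$, while*
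$$\max_iS^{\rm opt}_{ii}\ \ge\ \frac{\Lambda!\,\Lambda^{w-\Lambda}}{16^w}\ \ge\ \Big(\frac\Lambda{44}\Big)^w.$$

*Proof.* See the Appendix. ∎

For $\Lambda=w$, Part 2 gives $\|M^{-1}\|\le2$ and $\|S^{\rm opt}\|\ge w!/16^w$. The instance has dimension $d=w^{(3+o(1))w}$. Thus treewidth $\Theta(\log d/\log\log d)$ already allows $\|S^{\rm opt}\|\ge d^{1/3-o(1)}$. In these instances we verify the conclusion of Theorem 1 directly from the optimality conditions, without using the sufficient Condition 1-iii.

Larger values of $\Lambda$ add little. The Cholesky factor of $M$ has at most $w+1$ nonzeros in each column, so $\|M\|\le w+1$ always holds.

## IV. Conclusions

The closed-form solution of the GL for chordal structures rests on a comparison between a sparse positive-definite matrix and its max-det completion. We showed that this comparison needs no dependence on the dimension, and we found the order of its dependence on the treewidth. The best spectral constant is factorial for chordal graphs and exponential for interval graphs, and factorial growth occurs in exact solutions of the GL. The entrywise bound was determined exactly for small entries. Whether $\kappa(w)$ equals $(w+1)!$ remains open.

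## Appendix

The upper bound in Theorem 2 is proved by induction on the clique size. Conditioning on a vertex destroys the orthogonality of non-adjacent vectors. We therefore delete the vertex and absorb its vector into an auxiliary subspace, which leads to a pair of recursions.

Fix $k=w+1\ge2$. A *configuration* consists of:

- a chordal graph whose cliques have size at most $k$;
- a perfect elimination ordering of this graph;
- linearly independent vectors $v_i$ in a Euclidean space, with non-adjacent vectors orthogonal.

Deleting vertices from a configuration gives another configuration. For $A\subseteq I_j$ and any subspace $W$ of the ambient space, define

$$\rho_j(W\mid A)=1-\frac{\operatorname{dist}^2(v_j,V(A)+W)}{\operatorname{dist}^2(v_j,V(A))}\in[0,1],\qquad\rho_j(W)=\rho_j(W\mid I_j).$$

This quantity increases with $W$. The definition of $e_j$ gives

$$\rho_j(W)=\|P_{V(I_j)+W}\,e_j\|^2\ge\|P_We_j\|^2.\tag{7}$$

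For $0\le h\le k$, take suprema over all configurations and all $W\neq\{0\}$ to define

$$K_h=\sup\Big\|\sum_{j:\,|J_j|\le h}e_je_j^\top\Big\|,\qquad R_h=\sup\frac1{\dim W}\sum_{j:\,|J_j|\le h}\rho_j(W).$$

Then $K_0=R_0=0$, and $\kappa(w)\le K_k$ by (5). Deleting a vertex set $Q$ shows that

$$\sum_{j\notin Q:\ |J_j\setminus Q|\le h}\rho_j\big(W+V(Q)\mid I_j\setminus Q\big)\le(\dim W+|Q|)\,R_h.\tag{8}$$

**Lemma 1.** *Let $m=\dim W$ and $h\ge1$, and consider only indices $j$ with $|J_j|\le h$.*

*(a) For any vertex set $Q$, the sum of $\rho_j(W)$ over those $j$ with $J_j\cap Q\ne\emptyset$ is at most $|Q|+(m+|Q|)R_{h-1}$.*

*(b) Call $j$ light if $\|P_{V(I_j)}x\|^2\le\frac12\|x\|^2$ for all $x\in W$. The sum of $\rho_j(W)$ over the light indices is at most $2mK_h$.*

*Proof.* (a) The indices $j\in Q$ contribute at most $|Q|$. For $j\notin Q$,

$$\rho_j(W)\le\rho_j\big(W+V(Q)\mid I_j\setminus Q\big),$$

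because the numerator in the definition can only decrease and the denominator can only increase. Since $|J_j\setminus Q|\le h-1$, the claim follows from (8).

(b) Let $j$ be light, $x\in W$ and $s\in V(I_j)$. Then $\|x+s\|^2\ge\frac12\|x\|^2$ and $\langle e_j,x+s\rangle=\langle e_j,x\rangle$. By the equality in (7), $\rho_j(W)\le2\|P_We_j\|^2$. Finally,

$$\sum_j\|P_We_j\|^2=\operatorname{trace}\Big(P_W\sum_je_je_j^\top\Big)\le mK_h.\qquad∎$$

In the next two lemmas, we choose an orthonormal basis in which $v_i$ is row $i$ of the Cholesky factor $U$ of the Gram matrix, padded with zeros. Let $T_i$ be the set of coordinates on which $v_i$ is nonzero. Since there is no fill, **each coordinate lies in at most $k$ of the sets $T_i$**.

**Lemma 2.** *For $1\le h\le k$,*

$$\sqrt{K_h}\le\sqrt k\,\Big(1+\sqrt{R_{h-1}}+\sum_{r=2}^{h-1}\sqrt{kR_{h-r}}\Big).$$

*Proof.* Let $u$ be a unit vector and put $\mu_i=\sum_{l\in T_i}u_l^2$. Then $\sum_i\mu_i\le k$.

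For $j$ with $|J_j|\le h$, list $I_j$ as $i_1>\dots>i_q$, where $q\le h-1$. For $1\le r\le q$, put

$$A_r=\{i_{r+1},\dots,i_q\},\qquad T^{(r)}=T_{i_r}\setminus\Big(T_j\cup\bigcup_{i\in A_r}T_i\Big).$$

The disjoint sets $T_j,T^{(1)},\dots,T^{(q)}$ cover the support of $e_j$.

Let $e'$ be the unit vector along the component of $v_j$ orthogonal to $V(A_r)$. It vanishes on $T^{(r)}$. Since $e_j\perp V(A_r)$,

$$\langle e_j,e'\rangle=\frac{\operatorname{dist}(v_j,V(I_j))}{\operatorname{dist}(v_j,V(A_r))}.$$

The squared norm of $e_j$ on $T^{(r)}$ is therefore at most

$$t_{j,r}:=1-\langle e_j,e'\rangle^2=\rho_j\big(V(\{i_1,\dots,i_r\})\mid A_r\big).$$

Applying the Cauchy–Schwarz inequality on each of the disjoint sets gives

$$|\langle e_j,u\rangle|\le\sqrt{\mu_j}+\sum_{r=1}^q\sqrt{\mu_{i_r}t_{j,r}}.\tag{9}$$

Now fix $r$ and a vertex $i$, and consider the indices $j$ whose list has $i_r=i$. Take $Q=\{i\}$ if $r=1$, and $Q=J_i$ if $r\ge2$. Every element of $Q$ is at least $i$, and $I_j$ is a clique. Hence $j\notin Q$ and $I_j\cap Q=\{i_1,\dots,i_r\}$. It follows that

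$$t_{j,r}\le\rho_j\big(V(Q)\mid I_j\setminus Q\big),\qquad|J_j\setminus Q|\le h-r.$$

By (8) with $W=\{0\}$, these numbers $t_{j,r}$ sum to at most $|Q|R_{h-r}$.

Multiply by $\mu_i$ and sum over $i$. This bounds $\sum_j\mu_{i_r}t_{j,r}$ by $kR_{h-1}$ when $r=1$, and by $k^2R_{h-r}$ when $r\ge2$. The lemma follows from (9) and the triangle inequality in $\ell_2$. ∎

**Lemma 3.** *For $1\le h\le k$, we have $R_h\le2K_h+4k(1+R_{h-1})$.*

*Proof.* Let $m=\dim W$ and $\mu_i=\sum_{l\in T_i}(P_W)_{ll}$, so that $\sum_i\mu_i\le km$. Every $x\in W$ satisfies $x_l^2\le(P_W)_{ll}\|x\|^2$. The space $V(I_j)$ is supported on $\bigcup_{i\in I_j}T_i$, and hence

$$\|P_{V(I_j)}x\|^2\le\|x\|^2\sum_{i\in I_j}\mu_i.$$

Thus $\sum_{i\in I_j}\mu_i>\frac12$ whenever $j$ is not light.

Form a random set $Q$ by including each vertex $i$ independently with probability $1-e^{-2\mu_i}$. Then $\mathbb E|Q|\le2km$. If $j$ is not light, $Q$ meets $J_j$ with probability at least $1-1/e$. Taking expectations in Lemma 1(a) gives

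$$\sum_{j\text{ not light},\ |J_j|\le h}\rho_j(W)\le\frac e{e-1}\,m\big(2k+(2k+1)R_{h-1}\big)\le4km(1+R_{h-1}).$$

The last step uses $k\ge2$ and $e/(e-1)<1.6$. Lemma 1(b) accounts for the remaining indices. ∎

***Proof of Theorem 2.*** *Chordal graphs.* We show by induction on $h\ge1$ that

$$K_h\le2k(10k)^{h-1},\qquad R_h\le(10k)^h.$$

For $h=1$, Lemmas 2 and 3 give $K_1\le k$ and $R_1\le6k$.

Let $h\ge2$. In Lemma 2, bound the constant term $1$ by $\sqrt k$ and treat it as the term $r=h$ of the sum. This yields

$$\frac{\sqrt{K_h}}{\sqrt{k(10k)^{h-1}}}\le1+\frac1{\sqrt{10}}\sum_{r=2}^h(10k)^{-(r-2)/2}\le1+\frac{10^{-1/2}}{1-20^{-1/2}}<\sqrt2.$$

Lemma 3 then gives $R_h\le8k(10k)^{h-1}+4k\le(10k)^h$, which completes the induction. Hence

$$\kappa(w)\le K_k\le(10k)^k\le(10e)^kk!\le28^kk!.$$

*Interval graphs.* Represent the vertices by closed intervals with distinct endpoints, numbered so that the left endpoints satisfy $a_1>a_2>\dots$. Then $J_j$ is the set of intervals containing $a_j$, and the numbering is a perfect elimination ordering. Redefine $K_h$ and $R_h$ using only configurations of this kind. The class is closed under deletion, so (8) and Lemma 1 still hold.

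Put $c_0=-\infty$. Given $c_{t-1}$, select an interval $s_t$ as follows.

- If some interval contains $c_{t-1}$ and extends beyond it, take the one that extends farthest.
- Otherwise, take the first interval that starts after $c_{t-1}$, and stop if there is none.

Let $c_t$ be the right endpoint of $s_t$. The groups $\Gamma_t=\{j:c_{t-1}<a_j\le c_t\}$ partition the vertices, and $s_t\in J_j$ for all $j\in\Gamma_t$. Put $Y_t=\sum_{j\in\Gamma_t}V(J_j)$.

An interval that starts by $c_t$ ends by $c_{t+1}$. Any interval meeting it therefore ends by $c_{t+2}$. It follows that $Y_t\perp Y_{t'}$ when $t'\ge t+3$, and so $\sum_tP_{Y_t}\preceq3I$.

Given a vector $u$, apply (7) and Lemma 1(a) with $Q=\{s_t\}$ and $W=\operatorname{span}\{P_{Y_t}u\}$. Since $e_j\in Y_t$ for $j\in\Gamma_t$,

$$\sum_{j\in\Gamma_t,\ |J_j|\le h}\langle e_j,u\rangle^2\le(1+2R_{h-1})\|P_{Y_t}u\|^2.$$

Summing over $t$ gives $K_h\le3+6R_{h-1}$.

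Next let $\dim W=m$. At most $6m$ groups have $\operatorname{trace}(P_WP_{Y_t})>\frac12$. Let $Q$ consist of their intervals $s_t$. Every index in any other group is light, so Lemma 1 gives

$$R_h\le2K_h+6+7R_{h-1}\le12+19R_{h-1}.$$

Thus $R_h\le\frac23(19^h-1)$ and $K_{w+1}\le4\cdot19^w$. ∎

***Proof of Theorem 3.*** Let $X$ be a centered Gaussian vector with covariance $\bar M$, and let $a,b$ be distinct non-adjacent vertices. We may assume that they lie in the same component, since otherwise $\bar M_{ab}=0$.

*Part 1.* Delete $a$ and its neighbors, take the remaining component containing $b$, and let $A$ be its set of outside neighbors in $\mathcal G$. Then $A$ is a minimal separator of $a$ and $b$, hence a clique. It consists of neighbors of $a$, so $|A|\le w$. Define $B$ in the same way with $a$ and $b$ exchanged.

Every neighbor of $a$ lies either in $B$ or in the component used to define $B$. Hence $B$ separates $b$ from $A\setminus B$. Using the Markov property twice,

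$$\bar M_{ab}=\mathbb E\big[\mathbb E(X_a|X_A)\,X_b\big]=\mathbb E\big[\mathbb E(X_a|X_A)\,\mathbb E(X_b|X_B)\big].$$

The first factor has variance $M_{aA}M_{AA}^{-1}M_{Aa}$. As in [5], Gershgorin's theorem gives $M_{AA}\succeq(1-(w-1)\alpha)I$. The variance is therefore at most $q:=w\alpha^2/(1-(w-1)\alpha)$. The same bound holds for the second factor, and the Cauchy–Schwarz inequality proves (6).

For equality, take a clique $A$ of size $w$ with off-diagonal entries $-\alpha$. Join two non-adjacent vertices $a,b$ to all of $A$ with entries $\alpha$. By (3), $\bar M_{ab}=q$. The Schur complement of $M_{AA}$ in $M$ is $I_2-q\mathbf 1\mathbf 1^\top$, so $M\succ0$ when $q<\frac12$.

*Part 2, first inequality.* In a clique tree, take a path from a clique containing $a$ to a clique containing $b$. The union $H$ of the cliques on this path induces an interval graph.

Repeatedly removing leaves of the clique tree that lie off the path gives a perfect elimination ordering in which $H$ comes last. Since $L$ in (4) is lower triangular, $\bar M_{HH}=(L_{HH}L_{HH}^\top)^{-1}$. This is the max-det completion of $M_{HH}$.

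Apply the interval case of Theorem 2 to the vectors $\mathbf 1_{\{a\}}\pm\mathbf 1_{\{b\}}$. It gives $2\le4\cdot19^w\cdot2(1-|\bar M_{ab}|)$, as required.

*Part 2, second inequality.* We use the familiar fact that many projections onto slowly turning lines rotate a vector with little loss, as in the quantum Zeno effect [14]. A dyadic system of Faber–Schauder type realizes these projections with logarithmic treewidth.

The claim is trivial for $w\le2$. For $w\ge3$, put $r=\lfloor(w+1)/2\rfloor$, $n=2^r$ and $\theta=\pi/(2n)$. Let $f_0,\dots,f_n$ be orthonormal, and put

$$z_t=\cos(t\theta)f_0+\sin(t\theta)f_n.$$

For $0<m<n$, let $g_m$ be the largest power of two dividing $m$, and let $D_m=[m-g_m,m+g_m]$. These are the dyadic subintervals of $[0,n]$ of length at least two. For small $\varepsilon>0$, define $x_0=f_0$, $x_n=f_n$, and

$$x_m=\varepsilon^{-n/g_m}f_m,\qquad y_m=\varepsilon^{n/g_m}\Big(x_m-\frac{x_{m-g_m}+x_{m+g_m}}{2\cos(g_m\theta)}\Big).$$

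The endpoints of $D_m$ are multiples of $2g_m$, so $y_m\to f_m$ as $\varepsilon\to0$.

The vectors $z_t$ satisfy $2\cos(g_m\theta)z_m=z_{m-g_m}+z_{m+g_m}$. Moreover, a dyadic interval having an endpoint of $D_t$ in its interior contains $D_t$. Starting from $x_0=z_0$ and $x_n=z_n$, induction on decreasing $g_t$ therefore gives

$$x_t-z_t\in\operatorname{span}\{y_m:\ t\text{ is interior to }D_m\}.\tag{10}$$

Assign the interval $[t-\frac12,t+\frac12]$ to $x_t$ and the interval $D_m$ to $y_m$. In the resulting interval graph, non-adjacent vectors have disjoint supports. For $p=0,\frac12,1,\dots,n$, let $C_p$ be the clique of intervals containing $p$. Every clique is contained in one of these.

- The clique $C_t$ consists of $x_t$ and at most $2r-1$ vectors $y_m$.
- The clique $C_{t+1/2}$ consists of $x_t$, $x_{t+1}$ and $r$ vectors $y_m$.

The treewidth is thus at most $2r-1\le w$.

By (10), each $x_t$ can be replaced by $z_t$ without changing the span of any $C_p$, or of any intersection of two consecutive cliques. Since $y_m\to f_m$, the vectors of each clique are independent for small $\varepsilon$. Furthermore, the projection onto $V(C_t\cap C_{t\pm1/2})$ converges to an operator that acts as $z_tz_t^\top$ on $\operatorname{span}\{f_0,f_n\}$.

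Let $P_1,\dots,P_{2n}$ be the projections for the consecutive intersections, from left to right. The completed entry between the vertices $x_0$ and $x_n$ is

$$\langle P_{2n}\cdots P_1x_0,\ x_n\rangle.$$

Indeed, conditioning successively on these separators preserves the covariance with the variable at $x_n$, by the Markov property. Each step takes place inside one clique, where covariances equal inner products.

As $\varepsilon\to0$, this entry tends to

$$\cos^n\theta\ge1-\frac{\pi^2}{8n}\ge1-2^{1-w/2}.$$

Since $x_0$ and $x_n$ are non-adjacent unit vectors, Remark 1 completes the proof. ∎

***Proof of Theorem 4.*** *Part 1.* We use the conjugation method of Combes and Thomas [15], with a weight chosen separately for each clique.

Fix a vertex $o$. The matrix $\Pi$ with entries $M_{ij}^2/(2\Lambda)$ has row sums $(M^2)_{ii}/(2\Lambda)\le\frac12$. Put $\pi_j=\sum_{t\ge0}(\Pi^t)_{oj}$. Then

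$$\sum_j\pi_j\le2,\qquad\pi_o\ge1,\qquad\pi_j\ge\pi_i\Pi_{ij}.$$

Fix $j$ with $o\in C:=J_j$. All entries of $M_{CC}$ are nonzero, so $\pi$ is positive on $C$. With $\psi_i=-\frac12\log\pi_i$, we have

$$|M_{il}|\le\sqrt{2\Lambda}\,e^{-|\psi_i-\psi_l|}\qquad(i,l\in C).\tag{11}$$

Give the elements of $C$ distinct ranks $r_i\in\{1,\dots,|C|\}$ in nondecreasing order of $\psi_i$. Put $\tau=\log(7\sqrt\Lambda)$, and assign to each pair in $C$ the length

$$\ell_{il}=\big(|\psi_i-\psi_l|-\tau-|r_i-r_l|\big)_+.$$

Let $\varphi_i$ be the shortest-path distance from $o$ to $i$ for these lengths. We claim that

$$\varphi_j\ge|\psi_j-\psi_o|-w(\tau+2).\tag{12}$$

Each step of a path from $o$ to $j$ spans an interval of ranks, and these intervals cover all unit gaps between $r_o$ and $r_j$. Take a minimal subfamily that still covers them. It has at most $w$ members. It covers no gap three times, since among three intervals with a common point, one lies in the union of the other two.

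Over this subfamily, the rank differences sum to at most $2w$, and the differences in $\psi$ sum to at least $|\psi_j-\psi_o|$. This proves (12).

Let $\Phi=\operatorname{diag}(e^{\varphi_i})$ and $E=\Phi M_{CC}\Phi^{-1}-M_{CC}$. Since $|\varphi_i-\varphi_l|\le\ell_{il}$, we have $E_{il}=0$ when $\ell_{il}=0$. Otherwise, (11) gives

$$|E_{il}|\le|M_{il}|\,e^{\ell_{il}}\le\tfrac{\sqrt2}7\,e^{-|r_i-r_l|}.$$

All absolute row and column sums of $E$ are at most $\frac{\sqrt2}7\cdot\frac2{e-1}<\frac14$, so $\|E\|<\frac14$. Since $M_{CC}\succeq\frac12I$, it follows that $\|\Phi M_{CC}^{-1}\Phi^{-1}\|\le4$.

Combining this with (4), (12) and $(M_{CC}^{-1})_{jj}\ge1$, we obtain

$$L_{oj}^2\le(M_{CC}^{-1})_{jo}^2\le16e^{-2\varphi_j}\le16\,(49e^4\Lambda)^w\,\pi_j.$$

Summing over $j$ gives $(\bar M^{-1})_{oo}\le32(2700\Lambda)^w$. Each column of $L$ has at most $w+1$ nonzeros, so the Cauchy–Schwarz inequality gives $\|LL^\top\|\le(w+1)\max_o(LL^\top)_{oo}$. This proves Part 1.

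*Part 2.* We construct the graph, then $M$, and finally $\Sigma$.

**Step 1: the graph.** Put

$$N=400w^2,\qquad a=\frac1{4\sqrt N}=\frac\lambda4,\qquad b_s=\min\{\Lambda,\,w+1-s\}.$$

Start from a root $o$ at depth $0$. For $1\le s\le w$, give each vertex at depth $s-1$ exactly $N$ disjoint *families* of children, each of size $b_s$. Join two vertices if they belong to the same family or if one is an ancestor of the other.

Decreasing depth is a perfect elimination ordering of this graph $\mathcal G$. Its largest clique has size $\max_s(b_s+s)=w+1$.

**Step 2: the spectrum.** Let $M^0$ have unit diagonal, entries $\frac14$ within families, entries $-a$ between parents and children, and zeros elsewhere. For a family $F$ with parent $p$, put $u_F=\frac12(\mathbf 1_F-N^{-1/2}\mathbf 1_{\{p\}})$. Then

$$M^0=D+\sum_Fu_Fu_F^\top,$$

where $D$ is diagonal, with entries $\frac34$ at depths $0$ and $w$ and $\frac12$ elsewhere.

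Suppose that $z^\top(M^0-\frac12I)z=0$. Then $z$ vanishes at depth $w$ and is orthogonal to every $u_F$. Moving up the tree gives $z=0$. Hence $M^0\succ\frac12I$.

In the other direction, $(u_F^\top z)^2\le\frac14(\Lambda+1)(\|z_F\|^2+z_p^2/N)$. Summing over the families gives $\|M^0\|\le\frac34+\frac12(\Lambda+1)<\Lambda$.

**Step 3: the inverse completion.** Let $S^0$ be the inverse of the max-det completion of $M^0$ on $\mathcal G$. For a family $F$ at depth $s$, with parent $p$ and ancestor set $A$, define

$$c=a\,(M^0_{AA})^{-1}\mathbf 1_{\{p\}},\qquad\Omega=\tfrac34I+\big(\tfrac14-ac_p\big)\mathbf 1\mathbf 1^\top.$$

The matrix $\Omega$ is the Schur complement of $M^0_{AA}$ in the block indexed by $F\cup A$. Grouping the columns of (4) by families gives

$$z^\top S^0z=z_o^2+\sum_F\big(z_F+(c^\top z_A)\mathbf 1\big)^\top\Omega^{-1}\big(z_F+(c^\top z_A)\mathbf 1\big),\tag{13}$$

where $A$, $c$ and $\Omega$ depend on $F$.

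The block $M^0_{AA}$ is $I$ minus $a$ times the adjacency matrix of a path. Its Neumann series shows that $c$ has positive entries and that $c_o\ge a^s$. Also $0<ac_p\le2a^2<\frac14$. Hence $\Omega^{-1}$ has negative off-diagonal entries, and $\Omega^{-1}\mathbf 1$ has positive entries.

Two members of one family occur together in only one term of (13). It follows that $S^0_{ij}<0$ within families and $S^0_{ij}>0$ for every ancestor–descendant pair.

The families at depth $w$ are single vertices and have $\Omega\le1$. There are $N^w\prod_sb_s$ of them, so

$$S^0_{oo}\ge1+(Na^2)^w\prod_sb_s=1+\frac{\Lambda!\,\Lambda^{w-\Lambda}}{16^w}.$$

Since $\Lambda!\ge(\Lambda/e)^\Lambda$ and $16e<44$, the last fraction is at least $(\Lambda/44)^w$.

Now obtain $M$ from $M^0$ by placing $-\delta$ on every edge of $\mathcal G$ that carries a zero, where $0<\delta\le a$. These edges are all ancestor–descendant pairs. By continuity, for small $\delta$ the matrix $M$ has support $\mathcal G$, has spectrum in $[\frac12,\Lambda]$, is sign-consistent, and satisfies the required lower bound on $(\bar M^{-1})_{oo}$.

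**Step 4: the correlation matrix.** On the edges of $\mathcal G$, set $\Sigma_{ij}=M_{ij}+\lambda\operatorname{sign}(M_{ij})$, and set $\Sigma_{ii}=1$. Each clique block differs from that of $M$ by at most $w\lambda<\frac12$ in norm, so it is positive definite. Let $\Sigma$ be the max-det completion of these entries.

Let $Y$ be either $\Sigma$ or $\bar M$, and put $t=\frac54\lambda$, so that $wt=\frac1{16}$. The off-diagonal entries of $Y$ have magnitude at most $0.3$ within families and at most $t$ on ancestor–descendant pairs. We claim that

$$|Y_{ij}|\le\lambda/2\qquad\text{for all non-adjacent } i\ne j.\tag{14}$$

We use induction on the sum of the depths of $i$ and $j$. Assume that $j$ is at least as deep as $i$, and let $A$ be the set of ancestors of $j$. The family of $j$, together with its descendants, has no outside neighbors other than $A$. The vertex $i$ lies neither in this set nor in $A$. Hence $A$ separates $j$ from $i$, and (3) applies.

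Since $|A|\le w$, we have $\|Y_{AA}^{-1}Y_{Aj}\|_\infty\le t/(1-wt)$. At most one vertex of $A$ belongs to the family of $i$. Every other entry of $Y_{iA}$ has magnitude at most $t$, either by construction or by the induction hypothesis. Therefore

$$|Y_{ij}|\le\frac{0.3+wt}{1-wt}\,t<0.4\,t=\frac\lambda2,$$

which proves (14).

**Step 5: optimality.** By (14), thresholding $\Sigma$ at level $\lambda$ returns exactly $M$. Put $S=\bar M^{-1}$. The matrices $S^{-1}$ and $\Sigma$ have the same diagonal. On edges, sign-consistency gives

$$(S^{-1})_{ij}=\Sigma_{ij}+\lambda\operatorname{sign}(S_{ij}).$$

On non-edges, $S_{ij}=0$, and (14) gives $|(S^{-1})_{ij}-\Sigma_{ij}|\le\lambda$. These are the optimality conditions of the strictly convex problem (1), so $S^{\rm opt}=\bar M^{-1}$. ∎
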